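# A Short Proof of the Rigorous Perturbation Bounds for the $QX$ Decomposition of Centrosymmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $QX$ decomposition is Burnik's analogue of the $QR$ factorization for centrosymmetric matrices. Farooq, Khan, Rani and Rahim gave weak and strong rigorous norm-wise bounds for the change in its factors when a real centrosymmetric matrix $A=QX$ of full column rank undergoes a small centrosymmetric perturbation $\Delta A$. We give short proofs of both theorems. The weak bounds are read off from the upper triangle of one exact identity, with no quadratic inequality, continuity argument or fixed point. They come with smaller constants, under the weaker condition $\|Q^T\Delta AX^{-1}\|_2\le 1/2$. The proof also avoids two steps of the original argument that fail for rectangular matrices. The strong bounds, under their original hypotheses, follow from the intermediate value theorem in place of Lyapunov majorants and the Banach fixed-point theorem.

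*Keywords:* $QX$ decomposition; Centrosymmetric matrix; Rigorous perturbation bounds; $QR$ factorization; Diagonal scaling.

## 1. Introduction

All matrices below are real. We write $I_n$ for the identity and $R_n$ for the reverse identity of order $n$. A matrix $A\in\mathbb R^{m\times n}$ is *centrosymmetric* if $R_mAR_n=A$. Put $\nu(i)=\min\{i,n+1-i\}$. A centrosymmetric $n\times n$ matrix is *$X$-type* if its $(i,j)$ entry vanishes whenever $\nu(i)>\nu(j)$. A thin $QX$ decomposition of a centrosymmetric matrix $A$ of full column rank is a factorization

$$
A=QX,\qquad Q^TQ=I_n,\qquad Q^TR_mQ=R_n,\qquad X \text{ of $X$-type}. \tag{1.1}
$$

Uniqueness requires a sign convention. As in [8], we always take

$$
x_{ii}>|x_{i,n+1-i}|\quad (i\le n/2),\qquad x_{kk}>0\quad\text{if } n=2k-1. \tag{1.2}
$$

Burnik [1] introduced the decomposition, and Steele et al. [2] obtained it from two $QR$ factorizations of half the size. Lv and Zheng [3] derived first-order perturbation bounds. Farooq et al. [4] then gave two norm-wise theorems that neglect no higher-order terms. Their weak bounds involve a free diagonal scaling, an idea from Chang, Paige and Stewart [5], and follow the method of Chang and Stehlé [6]. Their strong bounds follow the fixed-point method of Li and Wei [7]. Recently, Farooq [8] treated multiplicative perturbations, also by a contraction argument. For the $QR$ factorization without scaling, bounds under a spectral norm condition go back to Sun [9].

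The weak bounds are derived in [4] in three stages. A quadratic inequality is obtained for $\|\Delta XX^{-1}\|_F$ and its small root is selected by continuity. The estimate is repeated with the scaling inserted. A further nonlinear estimate then handles $\Delta Q$. We replace all three stages by one identity in which both the perturbed and the unperturbed factors occur. Mixing the two sets of factors is a familiar device for the $LU$ factorization, where $L^{-1}\Delta A\,\widetilde U^{-1}=L^{-1}\widetilde L-U\widetilde U^{-1}$. The point here is that the corresponding identity yields the scaled bound directly. For the strong bounds, we observe that the continuity argument of [6] is all that is needed.

Section 2 proves both norm-wise theorems of [4] and deduces a component-wise bound. Section 3 gives an example concerning the rectangular case, and Section 4 concludes. We first fix the notation and recall the reduction to $QR$.

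We write $\kappa_2(C)=\|C\|_2\|C^{-1}\|_2$, and use the inequality $\|C_1C_2C_3\|_F\le\|C_1\|_2\|C_2\|_F\|C_3\|_2$ freely. The upper triangular part of $C$, including the diagonal, is $\operatorname{ut}(C)$. Let $\mathbb D_n$ be the set of centrosymmetric matrices $D=\operatorname{diag}(d_1,\dots,d_n)$ with all $d_i>0$, and put

$$
\varsigma_D=\max_{1\le i<j\le\lceil n/2\rceil}\frac{d_j}{d_i},\qquad \sigma_D=\max\{1,\varsigma_D\},
$$

with $\varsigma_D=0$ if $n\le2$. Letting the indices run up to $n$ would only increase $\varsigma_D$, so our bounds cover that convention too.

Let $U$ be the orthogonal matrix with columns

$$
\frac{e_1+e_n}{\sqrt2},\quad \frac{e_1-e_n}{\sqrt2},\quad \frac{e_2+e_{n-1}}{\sqrt2},\quad \frac{e_2-e_{n-1}}{\sqrt2},\quad\dots,
$$

ending with $e_{(n+1)/2}$ if $n$ is odd. For $D\in\mathbb D_n$ we have

$$
U^TDU=\operatorname{diag}(d_1,d_1,d_2,d_2,\dots)=:\operatorname{diag}(\hat d_1,\dots,\hat d_n),\qquad \hat d_j\le\sigma_D\hat d_i\quad(i\le j). \tag{1.3}
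$$

The next lemma is the reduction of [2] (see also [8]), with the two halves interleaved. By a $QR$ factorization we mean the unique thin one whose triangular factor has positive diagonal.

**Lemma 1.1.** *A centrosymmetric matrix $A$ of full column rank has exactly one decomposition (1.1)–(1.2). It is determined by the fact that $AU=(QU)(U^TXU)$ is the $QR$ factorization of $AU$. In particular, it depends continuously on $A$.*

*Proof.* Partition a centrosymmetric $X$ into blocks according to the values of $\nu$. Conjugation by $U$ lists the blocks in order of increasing $\nu$ and transforms each one orthogonally. A diagonal block $\begin{bmatrix}a&b\\b&a\end{bmatrix}$ becomes $\operatorname{diag}(a+b,a-b)$. So $X$ is $X$-type and satisfies (1.2) exactly when $U^TXU$ is upper triangular with positive diagonal. This gives uniqueness.

For existence, let $AU=Q_1X_1$ be the $QR$ factorization. Since $R_nU=US$ with $S=\operatorname{diag}(1,-1,1,\dots)$, we have
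$$AU=R_mAUS=(R_mQ_1S)(SX_1S).$$
This is again a $QR$ factorization, so $R_mQ_1S=Q_1$ and $SX_1S=X_1$. Hence $Q=Q_1U^T$ and $X=UX_1U^T$ are centrosymmetric, and $Q^TR_mQ=Q^TQR_n=R_n$. Continuity follows from the Gram–Schmidt formulas. ∎

## 2. Rigorous Perturbation Bounds

Throughout this section, $A=QX\in\mathbb R^{m\times n}$ is centrosymmetric of full column rank, and $\Delta A$ is centrosymmetric. Put

$$
F=\Delta AX^{-1},\qquad B=Q^TF,\qquad \beta=\|B\|_2 .
$$

Since $A^\dagger=X^{-1}Q^T$, we have

$$
\beta\le\|F\|_2=\|\Delta AA^\dagger\|_2 . \tag{2.1}
$$

### 2.1. Weak Bounds by Using an Exact Matrix Identity

**Theorem 2.1.** *If $\beta<1$, then $A+\Delta A$ has full column rank and a unique $QX$ decomposition*

$$
A+\Delta A=(Q+\Delta Q)(X+\Delta X), \tag{2.2}
$$

*and for every $D\in\mathbb D_n$,*

$$
\|\Delta XX^{-1}D\|_F\le\|FD\|_F+\frac{\sigma_D}{1-\beta}\,\|BD\|_F. \tag{2.3}
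$$

*If $\beta\le1/2$, then*

$$
\|\Delta X\|_F\le 3\inf_{D\in\mathbb D_n}\big(\sigma_D\,\kappa_2(D^{-1}X)\big)\,\|\Delta A\|_F, \tag{2.4}
$$

$$
\|\Delta Q\|_F\le 2\|\Delta AX^{-1}\|_F+2\|Q^T\Delta AX^{-1}\|_F. \tag{2.5}
$$

*Proof.* For every vector $v$,
$$\|(Q+F)v\|_2\ge\|Q^T(Q+F)v\|_2=\|v+Bv\|_2\ge(1-\beta)\|v\|_2.$$
Thus $A+\Delta A=(Q+F)X$ has full column rank, and Lemma 1.1 gives (2.2). With $\widetilde Q=Q+\Delta Q$ and $T=I_n+\Delta XX^{-1}$, we obtain

$$
Q+F=\widetilde QT,\qquad \|T^{-1}\|_2\le\frac1{1-\beta}.
$$

Therefore
$$T^TT=(Q+F)^TF+(Q+F)^TQ=T^T\widetilde Q^TF+I_n+B^T,$$
that is,

$$
T-T^{-T}=\widetilde Q^TF+T^{-T}B^T. \tag{2.6}
$$

To prove (2.3), replace $T,B,D$ by $U^TTU$, $U^TBU$, $U^TDU$, and $F,\widetilde Q$ by $FU$, $\widetilde QU$. This preserves (2.6) and all the norms involved. By Lemma 1.1, $T$ is now upper triangular with positive diagonal, and $D$ is as in (1.3).

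We compare the upper triangles in (2.6), using that $T^{-T}$ is lower triangular. On the left, the entries above the diagonal are those of $T-I_n$, and the diagonal entries satisfy $|t_{ii}-1/t_{ii}|\ge|t_{ii}-1|$ because $t_{ii}>0$. On the right, the strictly lower part of $B^T$ contributes nothing, so $B^T$ may be replaced by $\operatorname{ut}(B^T)$. Hence

$$
\|(T-I_n)D\|_F\le\big\|\operatorname{ut}\big(\widetilde Q^TFD+T^{-T}\operatorname{ut}(B^T)D\big)\big\|_F
\le\|FD\|_F+\frac{\|\operatorname{ut}(B^T)D\|_F}{1-\beta}.
$$

By (1.3),

$$
\|\operatorname{ut}(B^T)D\|_F^2=\sum_{i\le j}b_{ji}^2\,\hat d_j^{\,2}\le\sigma_D^2\sum_{i\le j}b_{ji}^2\,\hat d_i^{\,2}\le\sigma_D^2\|BD\|_F^2,
$$

which proves (2.3).

Now return to the original basis and let $\beta\le1/2$. Since $\|BD\|_F\le\|FD\|_F$, inequality (2.3) gives

$$
\|\Delta X\|_F\le\|\Delta XX^{-1}D\|_F\,\|D^{-1}X\|_2\le3\sigma_D\|FD\|_F\,\|D^{-1}X\|_2. \tag{2.7}
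$$

As $\|FD\|_F\le\|\Delta A\|_F\|X^{-1}D\|_2$, this is (2.4). Finally, $\Delta Q=F-\widetilde Q(T-I_n)$, so (2.3) with $D=I_n$ gives (2.5). ∎

**Corollary 2.2** ([4, Theorem 2.1]). *If $\|\Delta AA^\dagger\|_2<1$, then $A+\Delta A$ has a unique $QX$ decomposition (2.2). If also $\|Q^T\Delta AX^{-1}\|_F\le\sqrt{3/2}-1$, then*

$$
\|\Delta X\|_F\le(\sqrt6+\sqrt3)\inf_{D\in\mathbb D_n}\Big(\sqrt{1+\varsigma_D^2}\;\kappa_2(D^{-1}X)\Big)\|Q\|_2\|\Delta A\|_F,
$$

$$
\|\Delta Q\|_F\le(2\sqrt2+2)\inf_{D\in\mathbb D_n}\Big(\|QD^{-1}\|_2\|X^{-1}D\|_2\Big)\|Q\|_2\|\Delta A\|_F+(2\sqrt3+\sqrt6)\|Q^T\Delta AX^{-1}\|_F .
$$

*Proof.* The first hypothesis gives $\beta<1$ by (2.1), and the second gives $\beta\le\|B\|_F<1/2$. Apply (2.4) and (2.5), noting that $\|Q\|_2=1$, that $\sigma_D\le\sqrt{1+\varsigma_D^2}$, and that
$$\|X^{-1}\|_2\le\|X^{-1}D\|_2\|D^{-1}\|_2=\|X^{-1}D\|_2\|QD^{-1}\|_2 .$$
The constants $3,2,2$ are smaller than those displayed. ∎

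**Remark 2.3.** The proof of (2.3) estimates its two terms separately. As $\beta\to0$, it gives the factor $1+\sigma_D$, which is at most twice the first-order factor $\sqrt{1+\varsigma_D^2}$ of [3]. The exact first-order term is retained by the strong bounds below.

### 2.2. Strong Bounds by Using Continuity

Let $\operatorname{upx}(C)$ be the matrix whose $(i,j)$ entry is $c_{ij}$, $c_{ij}/2$ or $0$ according as $\nu(i)<\nu(j)$, $\nu(i)=\nu(j)$ or $\nu(i)>\nu(j)$. Define linear maps on $\mathbb R^{n\times n}$ and $\mathbb R^{m\times n}$ by

$$
\mathcal H(C)=\operatorname{upx}(X^{-T}CX^{-1})\,X,\qquad \mathcal G(E)=\mathcal H(A^TE+E^TA).
$$

Let $h$ and $g$ be their respective operator norms for the Frobenius norm. Note that $h>0$, because $\mathcal H(X^TX)=X/2$.

These are the numbers $\|H_X\|_2$ and $\|G_X\|_2$ of [4]. Indeed, the Kronecker product matrices $H_X$ and $G_X$ defined there send $\operatorname{vec}(C)$ and $\operatorname{vec}(E)$ to the lists of entries of $\mathcal H(C)$ and $\mathcal G(E)$ in the positions with $\nu(i)\le\nu(j)$. All the other entries are zero.

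**Theorem 2.4** ([4, Section 2.2]). *Let $\delta=\|\Delta A\|_F$. Suppose that $\beta<1$, as is the case when $\|\Delta AA^\dagger\|_2<1$, and that $h(g\delta+h\delta^2)<1/4$. Then the unique decomposition (2.2) satisfies*

$$
\|\Delta X\|_F\le\frac{2(g\delta+h\delta^2)}{1+\sqrt{1-4h(g\delta+h\delta^2)}}\le2(g\delta+h\delta^2)\le(1+2g)\delta. \tag{2.8}
$$

*Proof.* For $0\le t\le1$, Theorem 2.1 and Lemma 1.1 show that $A+t\Delta A$ has an $X$ factor $X+Z$, where $Z=Z(t)$ is continuous and $Z(0)=0$. Equating Gram matrices gives

$$
X^TZ+Z^TX=t(A^T\Delta A+\Delta A^TA)+t^2\Delta A^T\Delta A-Z^TZ. \tag{2.9}
$$

The $X$-type matrices form an algebra containing $I_n$, so $Y=ZX^{-1}$ is $X$-type. Centrosymmetry gives $y_{ij}=y_{ji}$ when $\nu(i)=\nu(j)$, and therefore $\operatorname{upx}(Y+Y^T)=Y$. Thus $\mathcal H$ maps the left side of (2.9) to $Z$. Taking norms, we obtain

$$
\|Z(t)\|_F\le c+h\|Z(t)\|_F^2,\qquad c=g\delta+h\delta^2 .
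$$

Since $4hc<1$, the polynomial $h\rho^2-\rho+c$ has roots $0\le\rho_1<\rho_2$ and is negative between them. The continuous function $\|Z(t)\|_F$ starts at $0$ and never takes a value in $(\rho_1,\rho_2)$. Hence
$$\|\Delta X\|_F=\|Z(1)\|_F\le\rho_1=\frac{2c}{1+\sqrt{1-4hc}}\le2c.$$
Finally, $h^2\delta^2\le hc<1/4$ gives $2h\delta^2\le\delta$, which is the last inequality in (2.8). ∎

### 2.3. Component-wise Perturbation

Inequality (2.3) also handles perturbations that have the form of backward errors. Absolute values and inequalities between matrices are taken entrywise, and $\operatorname{cond}(X)=\big\||X||X^{-1}|\big\|_2$.

**Corollary 2.5.** *Suppose that $|\Delta A|\le\epsilon K|A|$, where $\epsilon\ge0$ and $K\in\mathbb R^{m\times m}$ is nonnegative. Put $\eta=\epsilon\,\|K|Q|\|_F$. If $\eta\operatorname{cond}(X)\le1/2$, then (2.2) exists and*

$$
\|\Delta X\|_F\le3\eta\inf_{D\in\mathbb D_n}\Big(\sigma_D\big\||X||X^{-1}|D\big\|_2\|D^{-1}X\|_2\Big),\qquad
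\|\Delta Q\|_F\le4\eta\operatorname{cond}(X).
$$

*Proof.* From $|FD|\le\epsilon K|Q||X||X^{-1}|D$ we get $\|FD\|_F\le\eta\,\big\||X||X^{-1}|D\big\|_2$. Taking $D=I_n$ shows that $\beta\le1/2$. Now use (2.7) and (2.5). ∎

## 3. An Example

When $m>n$, the derivation of the weak bounds in [4] contains two invalid steps. It estimates $F^TF$ as though $\|F\|_F$ were $\|B\|_F$, and it bounds $\|\Delta Q\|_F$ by $\|Q^T\Delta Q\|_F$.

**Example 3.1.** In $\mathbb R^{4\times2}$, take $A=[e_1,e_4]$ and $\Delta A=s[e_2,e_3]$ with $0<s<1$. Then $Q=A$, $X=I_2$ and $B=0$, so the hypotheses of Corollary 2.2 hold. With $\tau=\sqrt{1+s^2}$, the perturbed factors are $(A+\Delta A)/\tau$ and $\tau I_2$. Hence

$$
\|F\|_F=\sqrt2\,s>0=\|B\|_F,\qquad
\|\Delta Q\|_F^2=\|Q^T\Delta Q\|_F^2+\frac{2s^2}{\tau^2}.
$$

Both steps fail here. Corollary 2.2 shows that the norm-wise theorem of [4] is nevertheless true as stated.

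The same matrices satisfy $|\Delta A|=sK|A|$ with $K=e_2e_1^T+e_3e_4^T$. Here $|Q^T|K|Q|=0$, although $\Delta X\ne0$. So $\|K|Q|\|_F$ in Corollary 2.5 cannot in general be replaced by $\big\||Q^T|K|Q|\big\|_F$, the quantity used in the first theorem of [4, Section 2.3].

## 4. Conclusion

For centrosymmetric perturbations of a centrosymmetric matrix of full column rank, both norm-wise theorems of [4] have short proofs, valid for all $m\ge n$ and for either parity of $n$. The weak bounds for $X$ and $Q$ come from the upper triangle of the identity (2.6), with smaller constants and a weaker hypothesis. The strong bounds come from the Gram equation and the intermediate value theorem. We have not revisited the strong component-wise bounds or the condition numbers of [4].
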